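# Gaussian Rigidity and Universality of Cross-Entropy Regularization in Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean field games (MFGs) with learning, exploration can be encouraged by rewarding both the Shannon entropy of a policy and its cross-entropy with the policies of the population. This paper asks when the second reward preserves uniqueness of the equilibrium. For drift control with a given action cost, at any positive temperatures, it does so for all monotone games if and only if the induced exploration is Gaussian. In every other case, agents who do not otherwise interact can have arbitrarily many equilibria, even with arbitrarily small running state rewards. In fact, the cross-entropy alone reproduces, in a diffusive scaling limit, every classical quadratic MFG on the circle with pairwise interaction and smooth even data. The smallest variation of policies that permits multiple equilibria over a horizon $T$ has exact order $T^{-1/4}$.

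## 1 Introduction

An agent in reinforcement learning has to try actions that it does not currently regard as optimal. A common way to arrange this is to add an exploration bonus to the reward. Such a bonus is also expected to act as a regularizer, so that a well-posed problem remains well posed.

**Entropy regularization.** Guo, Xu and Zariphopoulou [13] brought the exploratory control framework of [20] to MFGs and proposed the *enhanced entropy*. It combines the Shannon entropy of an agent's policy with its cross-entropy against the policies used across the population. For a class of linear-quadratic (LQ) games they found explicit Nash equilibria (NE). The equilibrium policies are Gaussian, and the cross-entropy increases their variance.

**Uniqueness of equilibria.** Shannon entropy involves only the agent's own policy, so it preserves the Lasry–Lions uniqueness theorem for monotone games [15]. The cross-entropy involves the other agents, and couples them even when the original problem does not. This leads to the question studied here.

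> *Does the cross-entropy preserve uniqueness? If it does not, which games can it create among agents who otherwise do not interact?*

**Our work.** We answer the question for agents who control the drift of a Brownian motion at a given action cost. Both temperatures are arbitrary positive numbers.

- If the action cost induces Gaussian exploration, every monotone game has at most one NE (Theorem 3).
- For any other action cost, non-interacting problems approximate an arbitrary classical quadratic MFG with pairwise interaction and smooth even data. All their equilibria are close to solutions of that MFG, and any finite set of its stable solutions is recovered (Theorem 4).
- Such problems can have any number of almost mutually singular equilibria (Theorem 5). The policies involved vary only by $O(T^{-1/4})$, and this order is optimal.

Thus the Gaussian form found in [13] is exactly the condition under which the cross-entropy preserves uniqueness in this class.

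**Additional related works.** Further exploratory LQ games are studied in [12, 16]. For nonlinear regularized MFGs, see [2, 4, 9, 21], where the regularizer does not involve the policies of other agents. A finite-player game with a cross-log-likelihood coupling on path space is solved in [19]. To our knowledge, no earlier work characterizes when the enhanced entropy preserves uniqueness.

Multiple solutions of MFGs are constructed in [3, 6, 8] and observed numerically in [1]. In those examples the interaction responsible is written into the model, whereas here it is produced by the exploration bonus.

Our uniqueness proof adapts the argument of [15], as used for games of controls in [7]. The notion of a stable solution is from [6]. The construction borrows two classical ideas: separating signals by their time frequencies, as in [17], and producing a prescribed slow term from the square of a fast oscillation, as in [18]. For homogenization of a given MFG, see [11].

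**Organization.** Section 2 defines the game. Section 3 states and discusses the results and proves the uniqueness and universality theorems. Section 4 constructs the example with many equilibria.

## 2 Mathematical Formulation

We work in the framework of [13, Section 2], with drift equal to the action, unit volatility and a separable reward.

**Controlled state process.** The action space $U\subset\mathbb R$ is a closed interval with nonempty interior. The action cost $L:U\to\mathbb R$ is continuous. We assume throughout that $U$ is bounded or $L$ is strongly convex.

A policy is a Borel family $\pi_t(\cdot\,;x)$ of strictly positive probability densities on $U$. Policies that agree almost everywhere are identified. Writing $b(\varpi)=\int_U u\,\varpi(u)\,du$, the state follows
$$dX_t=b(\pi_t(\cdot\,;X_t))\,dt+dW_t,\qquad X_0\sim\nu,\quad 0\le t\le T,$$
where $\nu$ has a finite first moment.

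**Game payoff with enhanced entropy.** Fix $\lambda_{SE}>0$ and $\lambda_{CE}\ge0$, and put
$$\lambda=\lambda_{SE},\qquad \rho=\frac{\lambda_{CE}}{\lambda_{SE}},\qquad \beta=\frac{\lambda_{CE}}{\lambda_{SE}+\lambda_{CE}}.$$
Given a population state flow $\mu$ and a population policy $\alpha$, let
$$\ell_t(u)=\int\ln\alpha_t(u;x)\,\mu_t(dx),\qquad R_t(\varpi)=-\int_U\big(L+\lambda_{SE}\ln\varpi+\lambda_{CE}\,\ell_t\big)\varpi\,du .$$
The last two terms of $R_t$ are the Shannon entropy and the cross-entropy of [13]. The payoff is
$$J(\pi\,|\,\mu,\alpha)=\mathbb E\Big[\int_0^T\Big(R_t(\pi_t(\cdot\,;X_t))+f(t,X_t,\mu_t)\Big)dt+g(X_T,\mu_T)\Big].$$
Here $f$ is Borel, uniformly Lipschitz in $x$, and bounded at $x=0$. Each $g(\cdot,\mu)$ is $C^2$ with bounded first and second derivatives.

The game is *monotone* if $\int(f(t,x,\mu)-f(t,x,\mu'))(\mu-\mu')(dx)\le0$ for all $t,\mu,\mu'$, and likewise for $g$. It is *non-interacting* if $f$ and $g$ do not depend on $\mu$. Non-interacting games are monotone.

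**Admissible policies.** A policy $\pi$ is admissible against $(\mu,\alpha)$ if
$$\sup_{t,x}\int_U\Big(|u|+|L(u)|+|\ln\pi_t(u;x)|+\int|\ln\alpha_t(u;x')|\,\mu_t(dx')\Big)\pi_t(u;x)\,du<\infty .$$
Its drift is then bounded, so the state equation has a unique strong solution [22].

**Definition 1 (NE).** A pair $(\pi,\mu)$ is an NE if $\mu_t$ is the law of $X_t$ under $\pi$, and $\pi$ is admissible against $(\mu,\pi)$ and maximizes $J(\cdot\,|\,\mu,\pi)$ among such policies.

**Equilibrium system.** Define
$$h(\theta)=\lambda\ln\int_U\exp\Big(\frac{\theta u-(1-\beta)L(u)}{\lambda}\Big)du,\qquad \gamma_\theta(u)=\exp\Big(\frac{\theta u-(1-\beta)L(u)-h(\theta)}{\lambda}\Big).$$
The density $\gamma_\theta$ has mean $h'(\theta)$ and variance $\lambda h''(\theta)$. The function $h$ is real analytic, and $h''$ is positive and bounded. For unbounded $U$, boundedness follows from the Brascamp–Lieb variance inequality [5].

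We say that *exploration is Gaussian* if $U=\mathbb R$ and $L$ is quadratic. A moment generating function determines its law, so this is equivalent to $h'''\equiv0$.

Let $\mathcal V$ be the class of continuous functions $V(t,x)$ such that $V_x$ is bounded and continuous and $V_t,V_{xx}\in L^r_{\rm loc}$ for all $r<\infty$.

**Proposition 2.** *The NE are exactly the pairs with $\pi_t(\cdot\,;x)=\gamma_{\theta(t,x)}$, where $V\in\mathcal V$ and*
$$\begin{aligned}&V_t+\tfrac12V_{xx}+h(\theta)+f(t,x,\mu_t)=0,\qquad V(T,\cdot)=g(\cdot,\mu_T),\\ &\theta=V_x-Q_t,\qquad Q_t=\beta\int V_x\,d\mu_t=\rho\int\theta\,d\mu_t,\\ &\mu_t=\mathrm{Law}(X_t),\qquad dX_t=h'(\theta(t,X_t))\,dt+dW_t,\quad X_0\sim\nu .\end{aligned}\tag{2.1}$$

We call $\theta$ the *parameter* of the NE.

## 3 Gaussian and Non-Gaussian Exploration with Enhanced Entropy

### 3.1 Game with Gaussian Exploration

**Theorem 3 (Uniqueness).** *Consider a monotone game.*

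*(a) If exploration is Gaussian, or if $\lambda_{CE}=0$, there is at most one NE.*

*(b) In general, for every compact interval $\Theta$ there is $c>0$, depending only on $\Theta,U,L$ and the temperatures, with the following property. If $T\ge1$ and the parameters of two NE take values in a common subinterval of $\Theta$ of length at most $cT^{-1/4}$, the two NE coincide.*

### 3.2 Game with Non-Gaussian Exploration

Suppose now that $\lambda_{CE}>0$ and exploration is not Gaussian. Fix $\theta_0$ with $h'''(\theta_0)\ne0$. By analyticity, $\theta_0$ can be taken arbitrarily close to $0$.

A *flat family* is a family of non-interacting games, indexed by small $\varepsilon>0$ and with horizons $T_\varepsilon=S/\varepsilon^2$, such that:

- $f_\varepsilon$ and $g_\varepsilon'-\theta_0/(1-\beta)$ are smooth and tend to zero uniformly as $\varepsilon\to0$, as does each of their derivatives;
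- every NE satisfies $|\theta-\theta_0|\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$.

The games to be reproduced are the classical systems on $[0,S]\times\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$:
$$\begin{aligned}&w_s+\tfrac12w_{yy}+\tfrac12w_y^2+\int_{\mathbb T}k(s,y,y')\,m(s,y')\,dy'=0,&&w(S)=G,\\ &m_s-\tfrac12m_{yy}+(m\,w_y)_y=0,&&m(0)=m_0.\end{aligned}\tag{3.1}$$
The kernel $k$, the reward $G$ and the probability density $m_0$ are smooth, and even in each space variable. Evenness corresponds to a game on an interval with reflecting ends. The kernel need not be monotone, or symmetric in $(y,y')$.

Following [6], a solution of (3.1) is *stable* if the system linearized at it, with zero initial and terminal data, has only the zero solution.

**Theorem 4 (Universality).** *Fix a system (3.1), finitely many of its stable solutions $(w^i,m^i)$, and $\eta>0$. There are a flat family and constants $v_\varepsilon$ with the following properties. For an NE $\pi$, let $m^\pi(s,\cdot)$ be the density of*
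$$Y_s=\varepsilon\big(X_{s/\varepsilon^2}-v_\varepsilon s/\varepsilon^2\big)\pmod{2\pi}.$$
*Then, for all sufficiently small $\varepsilon$:*

*(a) An NE exists, and every NE satisfies $\|m^\pi-m\|_\infty<\eta$ for some solution $(w,m)$ of (3.1).*

*(b) For each $i$, some NE satisfies $\|m^\pi-m^i\|_\infty<\eta$.*

**Theorem 5 (Multiplicity).** *For every $n\ge2$ and $\eta>0$ there is a flat family whose games, for small $\varepsilon$, have $n$ NE with terminal laws at pairwise total variation distance at least $1-\eta$.*

Theorems 3(a) and 5 give the characterization.

**Corollary 5.1.** *For any $U$, $L$ and $\lambda_{SE},\lambda_{CE}>0$, the following are equivalent:*

1. *Exploration is Gaussian.*
2. *Every monotone game has at most one NE.*
3. *Every non-interacting game has at most one NE.*
4. *The number of NE is bounded over all non-interacting games.*

### 3.3 Discussion

- **The mechanism.** By (2.1), the cross-entropy acts as a price $Q_t$. An agent contributes $\theta$ to this price and pays it on the mean action $h'(\theta)$. With Gaussian exploration the two quantities are affinely related, and the price is a congestion charge. Otherwise a spatial ripple of amplitude $\sigma$ preserves the local average of $\theta$ but shifts that of $h'(\theta)$ by about $h'''\sigma^2/4$. What an agent contributes and what it pays for can then be prescribed separately.

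- **The exponent $1/4$.** Drifts of order $T^{-1/2}$ matter over a horizon $T$, which suggests $\sigma\sim T^{-1/4}$. Theorem 5 attains this order, and Theorem 3(b) excludes any smaller one.

- **Temperatures and truncation.** Neither a large $\lambda_{SE}$ nor a small positive $\lambda_{CE}$ guarantees uniqueness for all non-interacting games. Truncating Gaussian exploration to an interval, however long, also removes the guarantee. In the games of Theorem 5, no iteration that fixes every NE can be a global contraction.

- **Scope.** The constructed horizons are long, and the rewards depend on time and on the temperatures. There is thus no conflict with high-temperature uniqueness for fixed data, as in [9]. Controlled volatility, which occurs in the LQ examples of [13], is not covered.

### 3.4 Derivations and Proofs of Main Results

We use the following standard facts. Let $b$ and $F$ be bounded and Borel, and freeze the measure argument of $f$ and $g$. Then
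$$V_t+\tfrac12V_{xx}+bV_x+F+f=0,\qquad V(T)=g,$$
has a unique solution in $\mathcal V$. This follows by contraction in Duhamel's formula for $V_x$ and local $L^r$ estimates. Itô's formula holds in $\mathcal V$ [14, Section 2.10], and yields the maximum principle. By Girsanov's theorem, the marginals of a diffusion with drift $b$ are equivalent to Lebesgue measure at positive times.

#### Equilibrium system and uniqueness

**Proof of Proposition 2.** Suppose the population uses $\gamma_{\theta(t,x)}$ with $\theta$ bounded. Put $Q_t=\rho\int\theta\,d\mu_t$ and $c_t=\rho\int h(\theta)\,d\mu_t$. Then $\lambda_{CE}\ell_t=Q_tu-\beta L-c_t$, so
$$R_t(\varpi)=-\int_U\big((1-\beta)L+\lambda\ln\varpi\big)\varpi\,du-Q_t\,b(\varpi)+c_t. \tag{3.2}$$
Equivalently, for every $p\in\mathbb R$,
$$p\,b(\varpi)+R_t(\varpi)=h(p-Q_t)-\lambda\,\mathrm{KL}(\varpi\,|\,\gamma_{p-Q_t})+c_t. \tag{3.3}$$
If (2.1) holds, then $\pi=\gamma_\theta$ is admissible. For any admissible $\pi'$, Itô's formula and (3.3) give
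$$J(\pi\,|\,\mu,\pi)-J(\pi'\,|\,\mu,\pi)=\lambda\,\mathbb E^{\pi'}\!\int_0^T\mathrm{KL}\big(\pi'_t(\cdot\,;X_t)\,|\,\pi_t(\cdot\,;X_t)\big)\,dt\ge0. \tag{3.4}$$
Hence $(\pi,\mu)$ is an NE.

Conversely, let $(\pi,\mu)$ be an NE. Let $\widetilde V\in\mathcal V$ solve the linear equation with drift $b(\pi)$, source $R_t(\pi)+f$ and terminal value $g$. Itô's formula gives
$$J(\pi')-J(\pi)=\mathbb E^{\pi'}\!\int_0^T\Big(\widetilde V_x\,\big(b(\pi')-b(\pi)\big)+R_t(\pi')-R_t(\pi)\Big)dt .$$
Take $\pi'=(1+\delta\chi)\pi$, where $\chi(t,x,u)$ is bounded and $\int\chi\pi\,du=0$. As $\delta\to0$, the law of the state converges in total variation. Dividing by $\delta$ and using both signs, optimality yields
$$\mathbb E^\pi\!\int_0^T\!\!\int_U\big(u\widetilde V_x-L-\lambda\ln\pi-\lambda_{CE}\ell_t\big)\chi\,\pi\,du\,dt=0 .$$
Therefore, almost everywhere,
$$\lambda\ln\pi=u\widetilde V_x-L-\lambda_{CE}\ell_t+c(t,x),$$
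and $c$ is bounded by admissibility. Integration against $\mu_t$ gives
$$(\lambda_{SE}+\lambda_{CE})\ell_t=u\int\widetilde V_x\,d\mu_t-L+\int c\,d\mu_t.$$
Substituting back, $\pi=\gamma_\theta$ with $\theta=\widetilde V_x-\beta\int\widetilde V_x\,d\mu_t$. By (3.3), $V=\widetilde V-\int_t^Tc_r\,dr$ solves (2.1). ∎

**Proof of Theorem 3.** Take two NE, with parameters $\theta^1,\theta^2$ and flows $\mu^1,\mu^2$. For a function $\phi$, write
$$\Delta_t[\phi]=\int\phi(\theta^1)\,d\mu^1_t-\int\phi(\theta^2)\,d\mu^2_t .$$
Apply (3.4) to each NE, with the other policy as the deviation, and add. The first and last terms of (3.2) cancel. The terms with $f$ and $g$ are nonpositive by monotonicity. Dropping one of the two relative entropies, we get
$$\lambda\int_0^T\!\!\int\mathrm{KL}(\gamma_{\theta^1}|\gamma_{\theta^2})\,d\mu^1_t\,dt\le-\rho\int_0^T\Delta_t[\mathrm{id}]\;\Delta_t[h']\,dt. \tag{3.5}$$
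In case (a), either $\rho=0$ or $h'$ is affine and increasing. The right side is then nonpositive, so $\theta^1=\theta^2$.

For (b), let the common interval have length $\sigma$ and contain the point $\bar\theta$. On this interval write
$$h'(\theta)=h'(\bar\theta)+a(\theta-\bar\theta)+e(\theta),\qquad a=h''(\bar\theta),\quad |e|\le C\sigma^2,\quad|e'|\le C\sigma .$$
Set $\mathcal E=\int_0^T\!\int|\theta^1-\theta^2|^2d\mu^1_t\,dt$. Since
$$\lambda\,\mathrm{KL}(\gamma_{\theta^1}|\gamma_{\theta^2})=h(\theta^2)-h(\theta^1)-h'(\theta^1)(\theta^2-\theta^1),$$
the left side of (3.5) is at least $\mathcal E/C$. Completing the square, the right side is at most $\frac{\rho}{4a}\int_0^T\Delta_t[e]^2dt$. Moreover,
$$|\Delta_t[e]|\le C\sigma\|\theta^1-\theta^2\|_{L^2(\mu^1_t)}+C\sigma^2\|\mu^1_t-\mu^2_t\|_{TV}.$$
Girsanov's theorem and Pinsker's inequality give $\|\mu^1_t-\mu^2_t\|_{TV}^2\le C\mathcal E$. Thus $\mathcal E\le C(\sigma^2+T\sigma^4)\mathcal E$. This forces $\mathcal E=0$ when $\sigma\le cT^{-1/4}$ and $c$ is small. ∎

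#### A fixed-point framework

Write $\|\cdot\|$ for the supremum norm. Let $\mathbb X$ be the Banach algebra of continuous functions $\phi$ on $[0,S]\times\mathbb T$ with
$$\|\phi\|_{\mathbb X}=\sup_s\|\phi(s)\|_{C^{1/2}}<\infty.$$
Let $P_s$ be the semigroup generated by $\frac12\partial_{yy}$, and put
$$\mathcal KF(s)=\int_0^s\partial_yP_{s-r}F(r)\,dr,\qquad\mathcal K^*F(s)=\int_s^S\partial_yP_{r-s}F(r)\,dr .$$
Both operators annihilate functions of $s$ alone.

**Lemma 6.** *(a) The operators $\mathcal K,\mathcal K^*:L^\infty\to\mathbb X$ are compact. They send weak-star convergent sequences to norm convergent sequences.*

*(b) For $\phi\in\mathbb X$ and integers $N\ge1$,*
$$\|\mathcal K(\phi\cos Ny)\|_{\mathbb X}+\|\mathcal K^*(\phi\cos Ny)\|_{\mathbb X}+\sup_s\Big|\int\phi\cos Ny\,dy\Big|\le CN^{-1/2}\|\phi\|_{\mathbb X}.$$
*The bounds for $\mathcal K^*$ hold with the same constants on every interval $[s_0,S]$.*

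**Proof.** We use the heat estimates $\|\partial_y^jP_rF\|_{C^\alpha}\le Cr^{-(j+\alpha)/2}\|F\|$ for $0<r\le S$.

(a) Each operator is a space-time convolution with an integrable kernel. It therefore sends bounded sets to equicontinuous sets, and weak-star convergent sequences to uniformly convergent ones. The heat estimate with $j=1$, $\alpha=3/4$ bounds the images in $C^{3/4}$, uniformly in time. Interpolation upgrades uniform convergence to convergence in $\mathbb X$.

(b) Let $\|\phi\|_{\mathbb X}=1$, and let $\tilde\phi$ be its mollification in $y$ at scale $1/N$. Then $\|\phi-\tilde\phi\|\le CN^{-1/2}$ and $\|\tilde\phi_y\|\le CN^{1/2}$. With $\Phi=N^{-1}\tilde\phi\sin Ny$,
$$\phi\cos Ny=\Phi_y+O(N^{-1/2}),\qquad\|\Phi\|\le N^{-1},\qquad\|\Phi_y\|\le C .$$
This bounds the integral over $\mathbb T$. Also,
$$\|\partial_yP_r\Phi_y\|_{C^{1/2}}\le C\min(r^{-3/4},N^{-1}r^{-5/4}).$$
Splitting at $r=N^{-2}$ shows that the integral of this bound is $O(N^{-1/2})$. ∎

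We next introduce auxiliary systems. Let $\Sigma=(\varphi,\psi,k,\beta')$, where $\varphi(s,y)$, $\psi(s,y)$ and $k$ are smooth and $0\le\beta'<1$. For $(p,m)\in\mathbb X^2$, set
$$q=\beta'\!\int(\psi+p)\,m\,dy,\qquad\xi=p-q,$$
$$F_1=\tfrac12\xi^2+\varphi\xi+\int k\,m\,dy',\qquad F_2=m(\xi+\varphi),$$
and
$$\Gamma_\Sigma(p,m)=\big(P_{S-s}G'+\mathcal K^*F_1,\ \ P_sm_0-\mathcal KF_2\big). \tag{3.6}$$
By Lemma 6, this is a continuous compact map of $\mathbb X^2$. Write $\Gamma^0$ for the map with $\Sigma=(0,0,k,0)$. By Duhamel's formula and parabolic regularity, its fixed points are the pairs $(w_y,m)$ for which $(w,m)$ solves (3.1).

For bounded $b$, the linear equation $m=P_sm_0-\mathcal K(bm)$ is uniquely solvable both in $\mathbb X$ and among bounded flows of measures, by contraction on short time intervals. The law of the diffusion with drift $b$ solves it. Hence, at a fixed point of (3.6), $m$ is a probability density. In particular, for every $\delta>0$,
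$$\|m\|\le\delta\|m\|_{\mathbb X}+C_\delta. \tag{3.7}$$

**Lemma 7.** *For each $C_0\ge1$ there are $M>\|G'\|+1$ and $e_0>0$, depending only on $C_0,S,G$, with the following property. Suppose that continuous functions satisfy, on $[s_0,S]\times\mathbb T$,*
$$p=P_{S-s}G'+\mathcal K^*\big[\tfrac12(p-q)^2+\varphi(p-q)+F\big]+e,$$
*where*
$$|\varphi|,|\varphi_y|,|F|,|F_y|\le C_0,\qquad|q(s)|\le C_0(1+\|p(s)\|),\qquad\|p\|\le M,\qquad\|e\|\le e_0 .$$
*Then $\|p\|\le M-1$.*

**Proof.** Take $e_0\le1$. We have $p-e=w_y$, where $w$ solves the backward heat equation with the bracket as source and $w(S)=G$. Thus $\|w_y\|_{\mathbb X}\le C_M$ and
$$w_s+\tfrac12w_{yy}+\tfrac12(w_y-q)^2+\varphi(w_y-q)+F=\tilde e,\qquad|\tilde e|\le C_Me_0 .$$
Let $D=(w(s,y+\delta)-w(s,y))/\delta$. Choose $\delta$ with $C_M\delta^{1/2}\le1$, and then $e_0$ with $2C_Me_0\le\delta$. Then $|D-p|\le2$. Subtracting the equations at $y+\delta$ and $y$ gives, for some bounded $b$,
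$$|D_s+\tfrac12D_{yy}+bD_y|\le C_0\|w_y(s)-q(s)\|+C_0+1\le C_1(1+\|p(s)\|).$$
Here $C_1$ depends only on $C_0$. The maximum principle yields
$$\|p(s)\|\le2+\|G'\|+C_1\int_s^S(1+\|p(r)\|)\,dr.$$
Gronwall's inequality proves the claim with $M=(3+\|G'\|)\exp(C_1S)$. ∎

Apply Lemma 7, with $e=0$, to a fixed point of $\Gamma_\Sigma$. The function $s\mapsto\|p(s)\|$ is continuous and equals $\|G'\|$ at $S$, so it never reaches $M$. Lemma 6(a) then bounds $\|p\|_{\mathbb X}$ and gives $\|m\|_{\mathbb X}\le C(1+\|m\|)$. Together with (3.7), this shows:

**(B)** *The fixed points of $\Gamma_\Sigma$ are bounded in $\mathbb X^2$ in terms of $S,G,m_0$ and the supremum norms of $\varphi,\varphi_y,\psi,k,k_y$.*

The same proof applies when $F_1,F_2$ are multiplied by $\tau\in[0,1]$. At $\tau=0$ the map is constant. Hence the Leray–Schauder degree [10] of $I-\Gamma_\Sigma$ on a large ball equals $1$.

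Fix bounded open sets $\mathcal O_0,\dots,\mathcal O_n\subset\mathbb X^2$. Call a continuous compact map $\Gamma$ *good* if all its fixed points lie in $\mathcal O_0$, none lies on any $\partial\mathcal O_i$, and $\deg(I-\Gamma,\mathcal O_i,0)\neq0$ for $0\le i\le n$.

**Lemma 8.** *Let $\Gamma$ be good, and let $\Gamma_j$ be continuous compact maps such that:*

1. *their fixed points are uniformly bounded;*
2. *$(\Gamma_jz_j)$ is precompact whenever $(z_j)$ is bounded;*
3. *$z_j\to z$ implies $\Gamma_jz_j\to\Gamma z$.*

*Then $\Gamma_j$ is good for all large $j$.*

**Proof.** Consider a bounded sequence with $z_j=\tau_j\Gamma_jz_j+(1-\tau_j)\Gamma z_j$ and $\tau_j\in[0,1]$, along indices tending to infinity. By conditions 2 and 3, a subsequence converges to a fixed point of $\Gamma$. So for large $j$ the linear homotopy has no fixed point on any $\partial\mathcal O_i$, and the degrees agree. Taking $\tau_j=1$ and using condition 1 shows that the fixed points of $\Gamma_j$ eventually lie in $\mathcal O_0$. ∎

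#### Construction of the non-interacting games

**Proposition 9.** *Suppose $\Gamma^0$ is good. There are a flat family and constants $v_\varepsilon$ such that, for small $\varepsilon$, the NE correspond to the fixed points $(p,m)$ of a good map, with $m=m^\pi$.*

**Proof.** We change $\Gamma^0$ in stages, keeping the map good.

**Step 1 (introducing the price).** Let $(p,m)$ be a fixed point for $\Sigma=(0,0,k,\beta')$, where $0\le\beta'\le\beta$. Freeze $F=\int km\,dy'$, which is even in $y$.

Consider the game with $U=\mathbb R$, temperatures $(1-\beta',\beta')$ and $L(u)=u^2/(2(1-\beta'))$. Its function $h$ is $\theta^2/2$ plus a constant. Give it the rewards $F,G$ and the initial density $m_0$ on $[-\pi,\pi]$. By Proposition 2, $\xi$ is the parameter of an NE of this non-interacting game.

The reflection of this NE is also an NE. By Theorem 3(a), $\xi$ is odd and $m$ is even. Since $(1-\beta')q=\beta'\int\xi m\,dy$, we get $q=0$ and $\int pm\,dy=0$. Thus the set of fixed points does not depend on $\beta'$. By homotopy invariance, the map for $(0,0,k,\beta)$ is good.

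**Step 2 (reducing to finite rank).** The partial Fourier sums of $k$ in $y'$ converge uniformly, together with their $y$-derivatives. By (B) and Lemmas 6 and 8, we may replace $k$ with
$$k_0(s,y)+\sum_{j=1}^Jk_j(s,y)\cos jy'$$
and keep the map good.

**Step 3 (transmitting the interaction through the price).** For $\omega>0$, let $c_j(s)=\sqrt2\cos(j\omega s)$ and
$$\varphi=\sum_{j=1}^Jc_j(s)\,k_j(s,y),\qquad\psi=-\frac1\beta\sum_{j=1}^Jc_j(s)\cos jy,\qquad\Sigma_\omega=(\varphi,\psi,k_0,\beta).$$
For this system $\xi=\xi_0+d$, where
$$\xi_0=p-\beta\int pm\,dy,\qquad d(s)=\sum_jc_j(s)\int m\cos jy\,dy.$$
Therefore
$$F_1=\tfrac12\xi_0^2+(d+\varphi)\xi_0+\tfrac12d^2+\varphi d+k_0\!\int m\,dy,\qquad F_2=m\xi_0+m(d+\varphi).$$
The term $\frac12d^2$ is annihilated by $\mathcal K^*$. As $\omega\to\infty$, we have $c_j\rightharpoonup0$ and $c_ic_j\rightharpoonup\delta_{ij}$ in the weak-star sense. Along any convergent sequence of pairs $(p,m)$, it follows that the terms containing $d+\varphi$ tend weakly to zero, and
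$$\varphi d\rightharpoonup\sum_jk_j\int m\cos jy\,dy.$$
By Lemma 6(a), conditions 2 and 3 of Lemma 8 hold, with the map of Step 2 as the limit. Condition 1 follows from (B).

Fix $\omega$ so that $\Sigma=\Sigma_\omega$ gives a good map. Note that $\psi=\Psi_y$ for a smooth function $\Psi$ on $[0,S]\times\mathbb T$.

**Step 4 (defining the game).** Let $a=h''(\theta_0)$ and $c=h'''(\theta_0)/a^2\ne0$. Choose a constant $B$ with the sign of $c$ and $|B|>\|\varphi-\psi\|$. Define a smooth function $A>0$ by
$$\tfrac c4A^2=B+\varphi-\psi. \tag{3.8}$$
This is the only place where non-Gaussianity is used. Put
$$N=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad v_\varepsilon=h'(\theta_0)+\varepsilon B,\qquad Z=\Psi+\frac{A\sin Ny}{\sqrt\varepsilon\,N},$$
so that
$$\zeta:=Z_y=\psi+\varepsilon^{-1/2}A\cos Ny+O(\sqrt\varepsilon). \tag{3.9}$$
With $s=\varepsilon^2t$ and $y=\varepsilon(x-v_\varepsilon t)$, define
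$$\begin{aligned}V^0(t,x)&=\frac{\theta_0}{1-\beta}\,x+\frac{Z(s,y)}a,\\ f_\varepsilon&=-V^0_t-\tfrac12V^0_{xx}-h\Big(\theta_0+\frac{\varepsilon\zeta}a\Big)+h(\theta_0)+\frac{\varepsilon^2}ak_0,\\ g_\varepsilon&=\Big(V^0+\frac{G(y)}a\Big)\Big|_{t=T_\varepsilon}.\end{aligned}$$
Let $\varepsilon X_0$ have density $m_0$ on $[-\pi,\pi]$. This game is non-interacting.

Each $(t,x)$-derivative of $Z$ of order $j\ge1$ is $O(\sqrt\varepsilon\,(\varepsilon N)^{j-1})$, which tends to zero. Since $\varepsilon\zeta=\partial_xZ$, the first property of a flat family follows.

In (2.1), substitute $V=V^0+w(s,y)/a$ and $p=w_y$. Then
$$\theta=\theta_0+\frac\varepsilon a(\zeta+\xi),\qquad\xi=p-q,\qquad q=\beta\int(\zeta+p)\,d\mu_t. \tag{3.10}$$
Define
$$H(u)=\frac a{\varepsilon^2}\Big(h\big(\theta_0+\tfrac{\varepsilon u}a\big)-h(\theta_0)\Big)-\frac{v_\varepsilon u}\varepsilon .$$
After adding a function of $s$ to $w$, the equation for $V$ becomes
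$$w_s+\tfrac12w_{yy}+H(\zeta+\xi)-H(\zeta)+k_0=0,\qquad w(S)=G. \tag{3.11}$$
The process $Y$ has unit volatility and drift $H'(\zeta+\xi)$.

The difference $w(s,y+2\pi)-w(s,y)$ is bounded and solves a homogeneous linear equation with bounded drift and zero terminal value. So $w$ is periodic, and $q=\beta\int(\zeta+p)m\,dy$. The NE therefore correspond exactly to the fixed points of the compact map $\Gamma_\varepsilon$ given by (3.6), with this $q$ and
$$F_1=H(\zeta+\xi)-H(\zeta)+k_0\!\int m\,dy,\qquad F_2=m\,H'(\zeta+\xi).$$

**Step 5 (convergence of the maps).** From now on, constants are independent of $\varepsilon$. Since $h''$ is bounded, $|H'(u)|\le C(1+|u|)$ for all $u$. For $|\varepsilon u|\le1$, Taylor's formula gives
$$H'(u)=-B+u+\tfrac c2\varepsilon u^2+O(\varepsilon^2|u|^3).$$
Set $\Omega=\varepsilon^{-1/2}A\cos Ny+\frac c4A^2\cos2Ny$. By (3.8) and (3.9), uniformly for bounded $\xi$,
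$$\begin{aligned}H'(\zeta+\xi)&=\xi+\varphi+\Omega+O(\sqrt\varepsilon),\\ H(\zeta+\xi)-H(\zeta)&=\tfrac12\xi^2+\varphi\xi+\Omega\xi+O(\sqrt\varepsilon).\end{aligned}\tag{3.12}$$
Because $\varepsilon N\to\infty$, Lemma 6(b) gives
$$\|\mathcal K(\Omega\phi)\|_{\mathbb X}+\|\mathcal K^*(\Omega\phi)\|_{\mathbb X}+\sup_s\Big|\int(\zeta-\psi)\phi\,dy\Big|\le o(1)\,\|\phi\|_{\mathbb X}. \tag{3.13}$$
Thus $\Gamma_\varepsilon\to\Gamma_\Sigma$ uniformly on bounded subsets of $\mathbb X^2$. This gives conditions 2 and 3 of Lemma 8 along any sequence $\varepsilon\to0$.

**Step 6 (bounding all equilibria).** Let $(p,m)$ be any fixed point of $\Gamma_\varepsilon$. We first show that, although $\zeta$ is large,
$$|q(s)|\le C_0(1+\|p(s)\|). \tag{3.14}$$
By (3.11), $\widehat w=Z+w$ satisfies
$$\widehat w_s+\tfrac12\widehat w_{yy}+H(\widehat w_y-q)=Z_s+\tfrac12\zeta_y+H(\zeta)-k_0 .$$
The $y$-derivative of the right side is $O(\varepsilon^{-1/2}N^2)$. The maximum principle for difference quotients gives, for $r\le s$,
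$$\|\widehat w_y(r)\|\le\|\widehat w_y(s)\|+C\varepsilon^{-1/2}N^2(s-r).$$
As $m$ is a probability density, $|q(r)|\le\|\widehat w_y(r)\|$. Hence the drift $b=H'(\widehat w_y-q)$ obeys
$$\|b(r)\|\le C\big(\varepsilon^{-1/2}+\|p(s)\|+\varepsilon^{-1/2}N^2(s-r)\big). \tag{3.15}$$

Let $\mathcal I(r)=\int A\,m\cos Ny\,dy$. Integration by parts gives $\mathcal I(0)=O(1/N)$, and Itô's formula gives
$$\big|\mathcal I'(r)+\tfrac12N^2\mathcal I(r)\big|\le CN(1+\|b(r)\|).$$
Integrating against $\exp(-N^2(s-r)/2)$ and using (3.15), we find
$$|\mathcal I(s)|\le C\big(\varepsilon^{-1/2}+\|p(s)\|\big)/N.$$
By (3.9), $|q(s)|\le C+\|p(s)\|+\varepsilon^{-1/2}|\mathcal I(s)|$. Since $\varepsilon N\ge1$, this proves (3.14).

Enlarge $C_0$ to bound $\varphi$, $k_0$ and their $y$-derivatives, and take $M,e_0$ from Lemma 7. Suppose that $\|p\|\le M$ on $[s_0,S]$. Then $q$ and $\xi$ are bounded there. With all norms taken on this interval, (3.12) and (3.13) give
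$$p=P_{S-s}G'+\mathcal K^*\big[\tfrac12\xi^2+\varphi\xi+k_0\big]+e,\qquad\|e\|_{\mathbb X}\le o(1)(1+\|p\|_{\mathbb X}).$$
The $o(1)$ is uniform in $s_0$ and in the fixed point. For small $\varepsilon$, absorbing this term gives $\|p\|_{\mathbb X}\le C_M$, and then $\|e\|\le e_0$. Lemma 7 improves the bound to $\|p\|\le M-1$. By continuity in $s$, these estimates hold on all of $[0,S]$.

The equation for $m$, with (3.12) and (3.13), now gives
$$\|m\|_{\mathbb X}\le C+C\|m\|+o(1)\|m\|_{\mathbb X}.$$
By (3.7), $m$ is bounded in $\mathbb X$. This is condition 1 of Lemma 8, so $\Gamma_\varepsilon$ is good for small $\varepsilon$. Finally, (3.9) and (3.10) give $|\theta-\theta_0|\le C\sqrt\varepsilon$, so the family is flat. ∎

**Proof of Theorem 4.** Let $\mathcal O_0$ be the open $\eta$-neighborhood in $\mathbb X^2$ of the fixed points of $\Gamma^0$. It is bounded by (B), and has degree $1$ by excision.

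At a stable solution, $I-D\Gamma^0$ is injective. Since $D\Gamma^0$ is compact, $I-D\Gamma^0$ is invertible. A sufficiently small ball $\mathcal O_i$ around $(w^i_y,m^i)$, of radius less than $\eta$, therefore has degree $\pm1$ [10].

Thus $\Gamma^0$ is good, and Proposition 9 applies. All NE lie in $\mathcal O_0$. Each $\mathcal O_i$, including $\mathcal O_0$, contains an NE because its degree is nonzero. ∎

## 4 Example

We prove Theorem 5 by applying Proposition 9 to a coordination game with $n$ meeting places.

### 4.1 Set-up

Assume $\eta\le1/2$. Take $S=2$, $G=0$ and $m_0$ uniform. Choose smooth even functions $\chi_1,\dots,\chi_n:\mathbb T\to[0,1]$ with disjoint supports, such that $\chi_i=1$ on an open interval $I_i$. Let $\vartheta$ be smooth, zero on $[0,1]$ and positive on $(1,2]$. For a large constant $K$, set
$$k(s,y,y')=K\vartheta(s)\sum_{j=1}^n\chi_j(y)\chi_j(y').$$
To compute degrees, we use the kernels
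$$k^{i,\tau}=\tau k+(1-\tau)K\vartheta(s)\chi_i(y),\qquad0\le\tau\le1 .$$
By (B), for each $K$ there is an open ball $\mathcal O_0$ containing the fixed points of (3.1) for all these kernels. Let
$$\mathcal O_i=\Big\{(p,m)\in\mathcal O_0:\ \min_{1\le s\le2}\int\chi_i\,m\,dy>1-\frac\eta2\Big\}.$$

### 4.2 Results

**Concentration.** Consider a solution of (3.1) with kernel $k^{i,\tau}$. Suppose that it lies in $\overline{\mathcal O_i}$, or that $\tau=0$. Its running reward has the form $F=K\vartheta\sum_ja_j(s)\chi_j$. On $[1,2]$ we have $a_i\ge3/4$, and $0\le a_j\le1/4$ for $j\ne i$. Hence $D=K\vartheta a_i-F$ satisfies
$$D\ge\tfrac12K\vartheta\,(1-\chi_i),\qquad D=0\ \text{ if }s\le1\text{ or }y\in I_i .$$

The function $\exp(w)$ solves the backward heat equation with potential $F$. By the Feynman–Kac and Girsanov formulas, the law of the optimal path started at $y$ has density proportional to $\exp(-\int_0^2D(s,Y_s)\,ds)$ with respect to Brownian motion on $\mathbb T$ started at $y$.

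The normalizing constant is at least the probability that this Brownian motion stays in $I_i$ throughout $[1,2]$. That probability is bounded below by some $c_0>0$, independent of $y$, $K$ and $\tau$. Consequently, with $W$ a Brownian motion on $\mathbb T$ started from $m_0$,
$$\max_{1\le s\le2}\Big(1-\int\chi_i\,m\,dy\Big)\le\frac1{c_0}\,\mathbb E\Big[\max_{1\le s\le2}\big(1-\chi_i(W_s)\big)\exp\Big(-\frac K2\int_1^2\vartheta(s)\big(1-\chi_i(W_s)\big)ds\Big)\Big].$$
By continuity of paths, the integral in the exponent is positive whenever the maximum is. The right side therefore tends to zero as $K\to\infty$, by dominated convergence. Fix $K$ so that it is less than $\eta/2$ for every $i$.

**Proof of Theorem 5.** The concentration estimate excludes fixed points on $\partial\mathcal O_i$ along the homotopy $k^{i,\tau}$. At $\tau=0$ it places all fixed points in $\mathcal O_i$, so the degree on $\mathcal O_i$ is the total degree $1$. The degree is then $1$ at $\tau=1$ as well, and $\Gamma^0$ is good.

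Proposition 9 gives a flat family with an NE in each of $\mathcal O_1,\dots,\mathcal O_n$. Under the $i$-th NE, $Y_2$ lies in the support of $\chi_i$ with probability greater than $1-\eta/2$. These supports are disjoint, and $Y_2$ is the same function of $X_{T_\varepsilon}$ for every NE. The terminal laws are therefore at pairwise total variation distance at least $1-\eta$. ∎
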